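\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\tG}{\tilde{G}}
\newcommand{\hb}{\hat{\beta}}

\title{\bf An Elementary Proof of the Validity of Conformal Inference for Counterfactual and Synthetic Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-page proof of the main theorem of Chernozhukov, W\"uthrich and Zhu, a finite sample bound on the size error of their residual permutation test. A single second moment calculation handles both iid and moving block permutations. The only tools are Markov's inequality, the triangle inequality, and the definition of strong mixing. Under the original assumptions, the proof gives explicit constants and improves the rate from $T^{-1/4}\log T+\delta_T^{1/2}$ to $T^{-1/3}+\delta_T^{2/3}$, where $\delta_T$ is the estimation error. The same approach also shortens the proof of their companion result for stable estimators.
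\end{abstract}

\section{Introduction}

We study a test for the effect of a policy on one unit that is observed for $T_0$ untreated periods and then for $T_*$ treated periods. Let $T=T_0+T_*$. Without the policy, the outcome would be
\[
Y_{1t}^N=P_t^N+u_t,\qquad t=1,\dots,T,
\]
where $P_t^N$ is a proxy, such as a synthetic control, and $u_t$ is a stationary shock. \citet[henceforth CWZ]{cwz21} estimate the proxy under the null hypothesis and obtain a $p$-value $\hat p$ by permuting the residuals over time. Their main result, Theorem 1, concerns estimators whose error is at most $\delta_T$ with probability $1-\gamma_T$. It states that
\begin{equation}\label{eq:cwz}
|P(\hat p\le\alpha)-\alpha|\le C\left((T_*/T_0)^{1/4}\log T+\delta_T+\sqrt{\delta_T}+\gamma_T\right).
\end{equation}

The original proof approximates the entire permutation distribution uniformly. This takes five lemmas and a different empirical process inequality for each of the two sets of permutations. But a test at level $\alpha$ does not need the entire distribution: by monotonicity, two fixed thresholds are enough. At a fixed threshold, the mean squared error is an average of covariances over pairs of permutations. For both sets, a random permutation sends each date to a uniformly distributed date. This one property bounds the average covariance and also the effect of estimating the proxy.

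We apply this idea in both settings of CWZ.
\begin{itemize}
\item[\textbf{(i)}] \textbf{Consistent Estimators}

Theorem \ref{thm:main} gives \eqref{eq:cwz} at full strength: both sides of the bound, both sets of permutations, every $T_*$, and no added assumption. Its proof, Appendix \ref{app:main}, is the main contribution of this paper and relies on no cited result.

\item[\textbf{(ii)}] \textbf{Stable Estimators}

As a supplement, Theorem \ref{thm:stab} recovers Theorem 2 of CWZ under two restrictions that their proof uses but their statement omits. We show that the statement fails if either is simply dropped. Part (i) does not depend on this part.
\end{itemize}

\paragraph{Related Literature.}
To our knowledge, the argument of CWZ is the only earlier proof of their complete theorem. It follows \citet{cwz18}. For moving blocks it uses the maximal inequality of \citet[Proposition 7.1]{rio17}. For iid permutations it uses the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality and an averaging argument of \citet{rs12}. \citet{xx23} refine this route for one-step prediction intervals and obtain the rate $T^{-1/3}(\log T)^{2/3}+\delta_T^{2/3}$ under strong mixing, still through uniform approximation. Setting aside the few badly estimated statistics by Markov's inequality is an idea we keep from CWZ, and the cutoff that gives the exponent $2/3$ is due to Xu and Xie.

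Our other ingredients are classical. Computing the second moment of a permutation distribution from two independent random permutations goes back to \citet{hoeffding52}. Passing from convergence at fixed points to critical values is standard in the asymptotic theory of subsampling \citep{pr94} and of end-of-sample tests \citep{andrews03}. What we add is that these devices prove the whole finite sample theorem in one argument for both sets of permutations.

Concentration at a single threshold also appears in work on split conformal prediction. \citet{oliveira24} use it for $\beta$-mixing data. The closest recent results are those of \citet{zcw26a,zcw26b}, who obtain a cube root rate without logarithms for a single test point. They assume functional dependence conditions instead of mixing, and a predictor that is either trained independently or accurate in the supremum norm. \citet{bp26} obtain sharp bounds without empirical processes, in terms of total variation coefficients, for scores that are not fitted on the calibration data. None of these results implies \eqref{eq:cwz}. There the shocks are only strongly mixing, the estimator uses all the data, and its pre-treatment error is small only on average. Finally, \citet{jiang26} use stability to analyze a different procedure, a jackknife that leaves out a window.

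\paragraph{Notation.}
The set of treated dates is $B=\{T_0+1,\dots,T\}$, and $|A|$ is the number of elements of a set $A$. For $v\in\mathbb{R}^T$ and a permutation $\pi$ of $\{1,\dots,T\}$, let $v_\pi=(v_{\pi(1)},\dots,v_{\pi(T)})$. Stationarity always means strict stationarity.

\section{The Conformal Inference Procedure}

\subsection{Model and Null Hypothesis}

The observed outcome is $Y_{1t}=Y_{1t}^N+\theta_t$, with $\theta_t=0$ for $t\le T_0$. The null hypothesis specifies $\theta_t$ for every $t\in B$, and we assume throughout that it is true. Then $Y_{1t}^N$ is known at all dates. Given any estimator $\hat P_t^N$ of the proxy, the residuals and their errors are
\[
\hat u_t=Y_{1t}^N-\hat P_t^N,\qquad e_t=\hat u_t-u_t=P_t^N-\hat P_t^N.
\]

\subsection{Test Statistics, Permutations, and $p$-Values}

CWZ use $S(v)=(T_*^{-1/2}\sum_{t\in B}|v_t|^q)^{1/q}$ with $1\le q\le\infty$, where $q=\infty$ means $\max_{t\in B}|v_t|$. They also suggest $S(v)=T_*^{-1/2}|\sum_{t\in B}v_t|$. By the triangle inequality, each of these satisfies
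\begin{equation}\label{eq:L}\tag{L}
|S(v)-S(w)|\le\sum_{t\in B}|v_t-w_t|.
\end{equation}
We allow any $S$ with this property. In particular, $S(v)$ depends only on $(v_t)_{t\in B}$.

The set $\Pi$ is either $\Pi_{\rm all}$, which contains all permutations, or $\Pi_{\to}$, which contains the $T$ cyclic shifts $t\mapsto t+j \pmod T$. These are called iid and moving block permutations, respectively. In both cases,
\begin{equation}\label{eq:U}\tag{U}
\text{if $\pi$ is uniform on $\Pi$, then each $\pi(t)$ is uniform on $\{1,\dots,T\}$.}
\end{equation}
The $p$-value is
\[
\hat p=\frac1{|\Pi|}\sum_{\pi\in\Pi}\one\{S(\hat u_\pi)\ge S(\hat u)\}.
\]

\section{Theory}

\subsection{Validity with Consistent Estimators}

For $i\ge1$, the strong mixing coefficient $a(i)$ is the supremum of $|P(A\cap A')-P(A)P(A')|$ over all $t$, all $A\in\sigma(u_s:s\le t)$, and all $A'\in\sigma(u_s:s\ge t+i)$. The next two conditions are those of CWZ.

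\begin{assumption}[Shocks]\label{as:shocks}
$S(u)$ has a density bounded by $D$. If $\Pi=\Pi_{\to}$, the shocks are stationary and $\sum_{i\ge1}a(i)\le M$. If $\Pi=\Pi_{\rm all}$, they are iid, and we set $M=0$.
\end{assumption}

\begin{assumption}[Estimation Error]\label{as:error}
On an event $\mathcal E$ of probability at least $1-\gamma_T$,
\[
\frac1T\sum_{t=1}^Te_t^2\le\delta_T^2\qquad\text{and}\qquad\max_{t\in B}|e_t|\le\delta_T.
\]
\end{assumption}

The dependence between the estimator and the shocks is unrestricted.

\begin{thm}[Size Bound with Consistent Estimators]\label{thm:main}
Under Assumptions \ref{as:shocks} and \ref{as:error}, for all $T_0,T_*\ge1$ and $\alpha\in(0,1)$,
\[
|P(\hat p\le\alpha)-\alpha|\le4\eps+\gamma_T,\qquad\text{where}\quad
\eps^3=T_*^2\left(\frac{2(M+2)}{T}+4D^2\delta_T^2\right).
\]
In particular, \eqref{eq:cwz} holds with a constant $C$ that depends only on $T_*$, $M$, and $D$.
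\end{thm}

\begin{remark}[The Exponent $2/3$ Is Best Possible]
Let $T_*=1$ and $P_t^N=0$, and let the shocks be iid uniform on $[-1,1]$. Fix $0<h<\min\{\alpha,1-\alpha\}$. Consider the estimator that lowers every pre-treatment $|u_t|$ in $[1-\alpha-h,1-\alpha+h]$ to $|\hat u_t|=1-\alpha-h$ and leaves the other shocks unchanged. By the law of large numbers, its mean squared error tends to $8h^3/3$, while $P(\hat p\le\alpha)\to\alpha+h$. \qed
\end{remark}

\subsection{Validity with Stable Estimators}

Now let $\Pi=\Pi_{\to}$ and drop Assumptions \ref{as:shocks} and \ref{as:error}. Write $\Zb=(Z_1,\dots,Z_T)$ for the data under the null. Define the windows $W_t=(Z_t,\dots,Z_{t+T_*-1})$, with indices modulo $T$, and let $W=W_{T_0+1}$. For a statistic $\phi$ and an estimator $\hb=\hb(\Zb)$, the $p$-value is
\[
\hat p=\frac1T\sum_{t=1}^T\one\{\phi(W_t;\hb)\ge\phi(W;\hb)\}.
\]

Choose positive integers $R$ and $k$ with $T_*<k<m:=\lfloor T_0/R\rfloor$. For $1\le j\le R$, let $H_j=\{(j-1)m+1,\dots,jm\}$. Let $\tilde\Zb$ consist of $T$ iid copies of $Z_1$, and let $\dot\Zb$ be a copy of $\Zb$ with windows $\dot W_t$ and $\dot W$. The three samples are independent. Let $\hb_j$ be the estimator recomputed after replacing $Z_t$ by $\tilde Z_t$ at all dates within distance $k$ of $H_j$. Put
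\[
G_j(x)=P\bigl(\phi(\dot W;\hb_j)\ge x\mid\Zb,\tilde\Zb\bigr),
\]
which depends on the data only through $\hb_j$. The $\beta$-mixing coefficient $b(i)$ is the largest total variation distance, over $t$, between the joint law of $(Z_s)_{s\le t}$ and $(Z_s)_{s\ge t+i}$ and the product of their laws.

\begin{assumption}[Stability]\label{as:stab}
For each $j$, we have $\max_t|\phi(W_t;\hb)-\phi(W_t;\hb_j)|\le\varrho$ with probability at least $1-\gamma_1$. The same holds with $\dot W_t$ in place of $W_t$.
\end{assumption}

\begin{assumption}[Data]\label{as:data}
$\Zb$ is stationary and $\sum_{i\ge1}b(i)\le M'$. For each $j$, the function $G_j$ is $\xi$-Lipschitz with probability at least $1-\gamma_2$.
\end{assumption}

These follow from Assumptions 4 and 5 of CWZ, with $\varrho=\varrho_T(T_0/R+2k)$ in their notation. CWZ require the faster decay $b(i)\le D_1\exp(-D_2i^{D_3})$.

\begin{thm}[Size Bound with Stable Estimators]\label{thm:stab}
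Let Assumptions \ref{as:stab} and \ref{as:data} hold, and let $Rm+k\ge T$. There is a constant $C$, depending only on $M'$, such that for all $\alpha\in(0,1)$,
\[
|P(\hat p\le\alpha)-\alpha|\le C\sqrt\eta,\qquad\text{where}\quad\eta=\xi\varrho+\sqrt{T_*/m}+\gamma_1+\gamma_2.
\]
\end{thm}

The bound in Theorem 2 of CWZ is a constant, depending on $D_1,D_2,D_3$, times
\begin{equation}\label{eq:cwz2}
\sqrt{\xi\varrho}+\left(\frac{R\,[\log(T_0/R)]^{1/D_3}}{T_0}\right)^{1/4}+\exp\left(-(k-T_*+1)^{1/D_3}\right)+\sqrt{\gamma_1}+\sqrt{\gamma_2}.
\end{equation}
Since $3\le m\le T_0/R\le2m$, Theorem \ref{thm:stab} implies that bound, even without the exponential term, when $T_*=O((\log m)^{1/D_3})$. This includes fixed $T_*$.

\begin{remark}[The Two Restrictions]
Step 4 of the proof in CWZ uses both $Rm+k\ge T$ and $T_*=O((\log m)^{1/D_3})$. It places the treated dates inside the last perturbed block, and it chooses a lag of order $(\log m)^{1/D_3}$ that must be at least $T_*$. Each example below violates one restriction. In both, $\varrho=\gamma_1=\gamma_2=0$, and \eqref{eq:cwz2} tends to zero as $k\to\infty$ while the size error does not.

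First, let $T_*=1$, $R=m=2k$, and $T_0=m^2+k$. Take iid uniform data, $\hb=Z_T$, and $\phi(z;\beta)=|z-\beta|$. Date $T$ is never perturbed, and $\hat p=1$.

Second, let $R=1$, $T_0=2T_*$, and $k=T_0-1$. Take $Z_t=(v_{t-1},v_t)$ with $v_t$ iid uniform on $[0,1]$. Let $\phi$ be the first number in the window, plus $2$ if some adjacent entries $(x,y),(x',y')$ have $y\ne x'$. Every window that wraps around scores above $W$, so $\hat p\ge1/3$ almost surely. \qed
\end{remark}

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $h=\eps/D$, and define the non-increasing functions
\[
G(x)=P(S(u)\ge x),\qquad\tG(x)=\frac1{|\Pi|}\sum_{\pi\in\Pi}\one\{S(u_\pi)\ge x\}.
\]
By the density bound, $G$ is continuous and $|G(x\pm h)-G(x)|\le\eps$.

\medskip\noindent\textbf{Step 1:} show that, for each fixed $x$,
\begin{equation}\label{eq:point}
P\bigl(|\tG(x)-G(x)|\ge\eps\bigr)\le\eps.
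\end{equation}

Let $I_\pi=\one\{S(u_\pi)\ge x\}-G(x)$, so $|I_\pi|\le1$. If $\Pi=\Pi_\to$, call the $T_*-1$ shifts for which $\pi(B)$ is not an interval \emph{exceptional}. If $\Pi=\Pi_{\rm all}$, no permutation is exceptional. For non-exceptional $\pi$ and $\sigma$, we have $EI_\pi=EI_\sigma=0$ and
\[
E(I_\pi I_\sigma)\le a(d),\qquad\text{where } d=\min_{s,t\in B}|\pi(s)-\sigma(t)|\text{ and }a(0):=1.
\]
For $\Pi_\to$, this is stationarity and the definition of $a$, applied to two intervals at distance $d$. For $\Pi_{\rm all}$, it holds because the shocks are iid and $d\ge1$ makes $\pi(B)$ and $\sigma(B)$ disjoint.

At most a fraction $2T_*/T$ of the pairs $(\pi,\sigma)$ have an exceptional member. By \eqref{eq:U} and a union bound over $s,t\in B$, at most a fraction $2T_*^2/T$ have any given value of $d$. Hence
\[
E\bigl(\tG(x)-G(x)\bigr)^2=\frac1{|\Pi|^2}\sum_{\pi,\sigma}E(I_\pi I_\sigma)\le\frac{2T_*}T+\frac{2T_*^2}T(1+M)\le\eps^3,
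\]
and Markov's inequality gives \eqref{eq:point}.

\medskip\noindent\textbf{Step 2:} show that, on $\mathcal E$,
\begin{equation}\label{eq:sandwich}
\tG(S(u)+h)-\eps\le\hat p\le\tG(S(u)-h)+\eps.
\end{equation}

By \eqref{eq:L}, the quantities $S(\hat u_\pi)-S(\hat u)$ and $S(u_\pi)-S(u)$ differ by at most
\[
\Delta_\pi=\sum_{t\in B}\bigl(|e_{\pi(t)}|+|e_t|\bigr).
\]
On $\mathcal E$, each of these $2T_*$ terms has root mean square over $\pi\in\Pi$ at most $\delta_T$, by \eqref{eq:U}. So $\Delta_\pi$ has root mean square at most $2T_*\delta_T$, and the fraction of $\pi$ with $\Delta_\pi>h$ is at most $(2T_*\delta_T/h)^2\le\eps$. For every other $\pi$,
\[
\one\{S(u_\pi)\ge S(u)+h\}\le\one\{S(\hat u_\pi)\ge S(\hat u)\}\le\one\{S(u_\pi)\ge S(u)-h\}.
\]
Averaging over $\pi$ gives \eqref{eq:sandwich}.

\medskip\noindent\textbf{Step 3:} apply \eqref{eq:point} at two thresholds.

For the upper bound, we may assume $\alpha+3\eps<1$. Choose $x$ with $G(x)=\alpha+3\eps$. By \eqref{eq:point} at $x+h$ and \eqref{eq:sandwich}, outside an event of probability at most $\eps+\gamma_T$,
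\[
S(u)<x\quad\Longrightarrow\quad\hat p\ge\tG(x+h)-\eps>G(x+h)-2\eps\ge\alpha.
\]
Thus $P(\hat p\le\alpha)\le G(x)+\eps+\gamma_T=\alpha+4\eps+\gamma_T$.

For the lower bound, we may assume $\alpha-3\eps>0$. Choose $y$ with $G(y)=\alpha-3\eps$. By \eqref{eq:point} at $y-h$ and \eqref{eq:sandwich}, outside an event of probability at most $\eps+\gamma_T$,
\[
S(u)\ge y\quad\Longrightarrow\quad\hat p\le\tG(y-h)+\eps<G(y-h)+2\eps\le\alpha.
\]
Thus $P(\hat p\le\alpha)\ge G(y)-\eps-\gamma_T=\alpha-4\eps-\gamma_T$.

Finally, \eqref{eq:cwz} follows because $T^{-1/3}\le(T_*/T_0)^{1/4}\log T/\log2$ and $\delta_T^{2/3}\le\delta_T+\sqrt{\delta_T}$. \qed

\subsection{Proof of Theorem \ref{thm:stab}}

Here $\lesssim$ hides constants that depend only on $M'$. We may assume $\eta\le1$. Since $b$ is non-increasing, $b(i)\le M'/i$. Define
\[
X_j=\phi(W;\hb_j),\qquad\tG_j(x)=\frac1m\sum_{t\in H_j}\one\{\phi(W_t;\hb_j)\ge x\},\qquad U=G_R(X_R).
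\]
Like CWZ, we compare $\hat p$ with the nearly uniform variable $U$, one block at a time. The simplification is that neither $\hb_j$ nor $X_j$ involves the data in $H_j$. So $X_j$ acts as a fixed threshold for that block, and a variance bound replaces the DKW inequality.

\medskip\noindent\textbf{Step 1:} show that $E|\tG_j(X)-G_j(X)|\lesssim\sqrt{T_*/m}$ for $X=X_j\pm2\varrho$.

The difference is an average of $m$ terms $\one\{\phi(W_t;\hb_j)\ge X\}-G_j(X)$, each in $[-1,1]$. Let $\ell=\lceil\sqrt m\rceil$, and let $K$ be $H_j$ without its first $\ell$ and last $\ell$ dates. Discard the at most $2\ell+T_*$ terms whose window is not contained in $K$.

Next replace $(Z_s)_{s\in K}$ by $(\dot Z_s)_{s\in K}$. This changes its joint law with $((Z_s)_{s\notin H_j},\tilde\Zb)$ by at most $3b(\ell)$ in total variation. Indeed, as in the usual blocking argument \citep{yu94}, apply the definition of $b$ three times: detach the data before $H_j$, detach the data after $H_j$, and rejoin these two parts.

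Given $(\Zb,\tilde\Zb)$, the remaining terms now have mean zero, and their covariance at lag $i\ge T_*$ is at most $b(i-T_*+1)$. Therefore
\[
E|\tG_j(X)-G_j(X)|\le\frac{2\ell+T_*}m+\frac{3M'}\ell+\sqrt{\frac{2T_*+2M'}m}\lesssim\sqrt{T_*/m}.
\]

\medskip\noindent\textbf{Step 2:} show that $E|\hat p-U|\lesssim\eta$.

Let $\hat p_j=m^{-1}\sum_{t\in H_j}\one\{\phi(W_t;\hb)\ge\phi(W;\hb)\}$. With probability at least $1-\gamma_1-\gamma_2$,
\[
\tG_j(X_j+2\varrho)\le\hat p_j\le\tG_j(X_j-2\varrho)\quad\text{and}\quad|G_j(X_j\pm2\varrho)-G_j(X_j)|\le2\xi\varrho.
\]
Step 1 then gives $E|\hat p_j-G_j(X_j)|\lesssim\eta$.

Put $V_j=\phi(\dot W;\hb_j)-X_j$, so that $G_j(X_j)=P(V_j\ge0\mid\Zb,\tilde\Zb)$. Comparing both $\hb_j$ and $\hb_R$ with $\hb$ shows that $P(|V_j-V_R|>4\varrho)\le4\gamma_1$. Hence
\[
E|G_j(X_j)-U|\le4\gamma_1+P(|V_R|\le4\varrho)\le4\gamma_1+8\xi\varrho+\gamma_2.
\]
The blocks omit $T-Rm\le RT_*$ dates, so $|\hat p-R^{-1}\sum_j\hat p_j|\le T_*/m\le\eta$. Averaging over $j$ proves the claim.

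\medskip\noindent\textbf{Step 3:} show that $U$ is nearly uniform, and conclude.

Since $Rm+k\ge T$, the estimator $\hb_R$ depends only on $\tilde\Zb$ and $(Z_s)_{s\le(R-1)m}$, whereas $W$ starts after date $Rm$. So the law of $U$ is within $b(m)$ in total variation of the law of $G_R(\phi(\dot W;\hb_R))$. Given $\hb_R$, the latter variable is uniform on $[0,1]$ whenever $G_R$ is continuous. Thus the distribution function of $U$ is within $M'/m+\gamma_2\lesssim\eta$ of the uniform one. By Step 2 and Markov's inequality, $r:=P(|\hat p-U|>\sqrt\eta)\lesssim\sqrt\eta$. The theorem follows from
\[
P(U\le\alpha-\sqrt\eta)-r\le P(\hat p\le\alpha)\le P(U\le\alpha+\sqrt\eta)+r. \tag*{\qedsymbol}
\]

\end{document}
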